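\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The cost of decoding without the restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cahill, Chen and Wang showed that a subspace with the null space property (NSP) need not be the kernel of a matrix with the restricted isometry property (RIP). We determine what this gap costs. We count the finite precision matrix-vector products needed to recover an $s$-sparse signal, when the sensing matrix may be replaced by any matrix with the same kernel and the decoder receives precomputed advice. For kernels of RIP matrices, a constant number of products gives constant accuracy. For NSP kernels of codimension $M$, in dimension at least a large power of $M$, the optimal number is $\min\{s,M^{1/3}\}$ up to logarithmic factors. The lower bound holds for every preconditioner and every randomized algorithm. Order $s^{1/3}$ products are necessary even under the robust NSP with fixed constants and the optimal number of measurements. If polynomially many columns can be read for free, nearly $s^{1/4}$ products with the transpose are still necessary.
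\end{abstract}

\section{Introduction}

Let $\Sigma_s$ be the set of vectors in $\R^N$ with at most $s$ nonzero entries. In compressed sensing we observe $y\approx\Phi x$, where $x\in\Sigma_s$ and $\Phi\in\R^{M\times N}$ with $M\ll N$. The standard estimate of $x$ is given by Basis Pursuit, which minimizes $\|z\|_1$ among the vectors consistent with the data. It is usually analyzed through either the restricted isometry property (RIP) or the null space property (NSP), both recalled in Section \ref{sec:back}. They compare as follows.

\begin{enumerate}
\item[(1)] Both can be achieved with $M=O(s\log N)$. The robust form of NSP (RNSP) gives error bounds of the same form as RIP \cite{FR}.
\item[(2)] NSP is unaffected by row operations, and RIP is not. Cahill, Chen and Wang \cite{CCW} therefore say that $\Phi$ has \emph{RIP-NSP} if its kernel is that of an RIP matrix. They prove that NSP does not imply RIP-NSP.
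\item[(3)] Under RIP, simple iterations converge at a rate independent of the dimensions \cite{FR}. The rates known under NSP or RNSP deteriorate as the dimensions grow \cite{RBA,Col}.
\end{enumerate}

The example in \cite{CCW} is separated from RIP by a poor error bound. Once RNSP is assumed, that difference disappears, and one may ask whether RIP is still good for anything. Item (3) suggests that it buys speed. But (3) might reflect only the algorithms we know, or a poor choice of rows. A fair comparison of decoding costs should
\begin{enumerate}
\item[(A)] depend only on the kernel, so that every preconditioner is allowed;
\item[(B)] cover every algorithm that works by applying the matrix and its transpose.
\end{enumerate}
The following definition does both. We write $\|A\|_{1\to2}$ for the largest Euclidean norm of a column of $A$.

\begin{definition}[Recovery scheme]\label{def:scheme}
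Let $\mathcal V$ be a class of subspaces of $\R^N$. A scheme for $\mathcal V$, with precision $\sigma$ and $B$ bits of advice, has two parts.

The \emph{preprocessing} assigns to each $V\in\mathcal V$ a string $a_V\in\{0,1\}^B$ and a matrix $A_V\in\R^{M\times N}$ with $\ker A_V=V$ and $\|A_V\|_{1\to2}\le1$.

The \emph{decoder} is a single randomized algorithm. It receives $a_V$ and a vector $y$ with $\|y-A_Vx\|_2\le\sigma\|x\|_1$. It may adaptively request \emph{forward products} $A_Vz$, returned with $\ell_2$ error at most $\sigma\|z\|_1$, and \emph{adjoint products} $A_V^Tu$, returned with $\ell_\infty$ error at most $\sigma\|u\|_2$.

The scheme has accuracy $\epsilon$ if the output satisfies $\|\hat x-x\|_2\le\epsilon$ with probability at least $2/3$, for all $V\in\mathcal V$, all $x\in\Sigma_s$ with $\|x\|_2\le1$, and all admissible errors.
\end{definition}

All maps are assumed measurable, but neither part is limited in time or memory. We count products in the worst case. The classes of interest consist of the kernels of $M\times N$ matrices with the following properties:
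\begin{align*}
\Rc(\delta)&:\ \text{RIP with }\delta_{2s}\le\delta,\\
\Nc(\gamma)&:\ (s,\gamma)\text{-NSP},\\
\Sc(\gamma,\tau)&:\ \text{columns of norm at most 1, and RNSP with constants }\gamma,\tau.
\end{align*}
Thus $\Rc(\delta)$ is the RIP-NSP class, and $\Sc(\gamma,\tau)\subset\Nc(\gamma)$. We begin with what can be achieved.

\begin{theorem}\label{thm:upper}
Let $\delta<1/\sqrt2$ and $\gamma<1$. There are $c,C>0$, depending only on $\delta$ and $\gamma$, such that if $M\ge\log N$, $\epsilon\le1/2$ and $\sigma\le c\epsilon M^{-3/2}$, then accuracy $\epsilon$ is attainable without advice using
\begin{enumerate}
\item[(a)] $C\log(1/\epsilon)$ products for $\Rc(\delta)$;
\item[(b)] $C(\tau^2s\log^2N)^{1/3}\log(s/\epsilon)$ products for $\Sc(\gamma,\tau)$;
\item[(c)] $C\min\{s\log N,\ (M\log^2N)^{1/3}\log(s/\epsilon)\}$ products for $\Nc(\gamma)$.
\end{enumerate}
\end{theorem}

Part (a) is of a familiar kind, and the exponent $1/3$ corresponds to a recent bound for matrix games \cite{KOS}. The main result of this paper is that no preprocessing can improve (b) or (c) by more than logarithmic factors.

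\begin{theorem}\label{thm:lower}
For $0<\gamma<1$ there are $c,C>0$ with the following property. Suppose that $K\ge2$ and
\begin{equation}\label{equ:hyp}
\sigma\ge M^{-K},\quad B\le M^K,\quad N\ge M^{CK},\quad M\ge Cs\log N,\quad \tau\ge C.
\end{equation}
Then every scheme of accuracy $1/2$ for $\Sc(\gamma,\tau)$ uses at least
\[
c\min\left\{s,\ (\tau^2s)^{1/3},\ (M/\log N)^{1/3}\right\}-1
\]
products. In particular, $\Nc(\gamma)$ requires $c\min\{s,(M/\log N)^{1/3}\}-1$ products.
\end{theorem}

For example, fix $\gamma$ and $\tau$, let $\sigma=M^{-2}$, let $N$ be a fixed large power of $s$, and let $M$ have the optimal order $s\log N$. Then RIP-NSP costs $O(1)$ products, while both NSP and RNSP cost between $cs^{1/3}$ and $Cs^{1/3}\log^2s$. This holds however small $\gamma$ is. When $M\ge s^3\log N$, NSP costs order $s$ products, as many as it takes to extract the relevant columns one by one.

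The signals behind Theorem \ref{thm:lower} are hard to compute even when their support is known. Greedy and working set methods avoid this difficulty by extracting a few columns and solving small problems directly. Our second lower bound shows that the gap remains for such methods. Note that reading a column is a forward product.

\begin{theorem}\label{thm:adjoint}
For $0<\gamma<1$ there are $c,C>0$ such that, under \eqref{equ:hyp} with $K\ge2$, every scheme of accuracy $1/2$ for $\Sc(\gamma,\tau)$ that uses at most $M^K$ forward products uses at least
\[
c\,(s/\log N)^{1/4}-1
\]
adjoint products.
\end{theorem}

So an algorithm may solve any problem it likes on a working set of polynomial size, and it must still correlate against the whole matrix polynomially many times.

Some limit on precision is unavoidable in these statements. With exact real arithmetic, the scaling of $A_V$ could encode all of $V$ in its digits. Our bounds concern products and not running time, and they need $N$ to be a large power of $M$. We do not know the best exponent in Theorem \ref{thm:adjoint}; for fixed $\tau$ it lies between $1/4$ and $1/3$.

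Section \ref{sec:back} reviews the properties involved and the related work. Section \ref{sec:proof} proves the three theorems in order.

\section{RIP, NSP, and matrix-vector products}\label{sec:back}

Throughout, $1\le s\le M\le N$ and $N\ge2$. For an index set $I$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. We write $\|\cdot\|_{op}$ for the operator norm and $s_{\min}$ for the least singular value. The constants $c,C$ may change from line to line, and depend at most on $\gamma$ and $\delta$.

\begin{definition}
A matrix $A$ has $(s,\gamma)$-NSP if $\|v_I\|_1\le\gamma\|v_{I^c}\|_1$ for all $v\in\ker A$ and $|I|\le s$. It has RNSP with constants $\gamma,\tau$ if
\[
\|v_I\|_2\le\frac{\gamma}{\sqrt s}\|v_{I^c}\|_1+\tau\|Av\|_2\qquad(v\in\R^N,\ |I|\le s).
\]
Its RIP constant $\delta_k$ is the least $\delta$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ on $\Sigma_k$.
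\end{definition}

RNSP implies the following inequality with $\lambda=\tau\sqrt s$:
\begin{equation}\label{equ:robust}
\|v_I\|_1\le\gamma\|v_{I^c}\|_1+\lambda\|Av\|_2\qquad(v\in\R^N,\ |I|\le s).
\end{equation}
We use two recovery guarantees. The second is stated in the form that its proof gives; see \cite[Section 3.1]{CCW}.

\begin{theorem}[{\cite[Theorem 4.20]{FR}}]\label{thm:fr}
If \eqref{equ:robust} holds with $\gamma<1$, then for $x\in\Sigma_s$ and $z\in\R^N$,
\[
\|z-x\|_1\le\frac{1+\gamma}{1-\gamma}(\|z\|_1-\|x\|_1)+\frac{2\lambda}{1-\gamma}\|A(z-x)\|_2 .
\]
\end{theorem}

\begin{theorem}[Cai and Zhang \cite{CZ}]\label{thm:cz}
If $\delta_{2s}(A)\le\delta<1/\sqrt2$, $x\in\Sigma_s$ and $\|z\|_1\le\|x\|_1$, then $\|z-x\|_2\le C\|A(z-x)\|_2$.
\end{theorem}

We also need two facts about Gaussian matrices. Let $\Gamma$ have $M$ rows and independent $N(0,1/M)$ entries, and let $D$ be a fixed matrix with $N$ columns. The matrix deviation inequality \cite[Theorem 9.1.1]{Ver}, applied to the image of the $\ell_1$ ball under $D$, gives
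\begin{equation}\label{equ:dev}
\E\sup_{\|v\|_1\le1}\big|\|\Gamma Dv\|_2-\|Dv\|_2\big|\le C\|D\|_{1\to2}\sqrt{\frac{\log N}{M}}.
\end{equation}
By \cite{SST}, there is an absolute $\kappa_0>0$ such that a standard Gaussian $d\times d$ matrix $Y$ satisfies
\begin{equation}\label{equ:smin}
\Pb\big(s_{\min}(Y)<\kappa_0/\sqrt d\,\big)\le0.005 .
\end{equation}

Roulet, Boumal and d'Aspremont \cite{RBA} and Colbrook \cite{Col} use null space conditions to prove linear convergence of restarted first order methods. Karmarkar, O'Carroll and Sidford \cite{KOS} solve $\ell_2$-$\ell_1$ matrix games to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ exact products. The exponent in Theorem \ref{thm:upper} is theirs, at accuracy about $1/\lambda$. We also borrow their principle that a product either makes progress or reveals part of the matrix. We give a short direct proof because we need to allow inexact products.

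Lower bounds on the number of products are known for linear systems \cite{BHSW,DEM} and for matrix games \cite{KS,WF}. Those results do not allow preprocessing, and a square linear system becomes trivial once an arbitrary preconditioner is permitted. Ruling out preprocessing is the central step here (Proposition \ref{pro:remove}).

Diluting advice among many independent instances is a standard idea in cryptography; see \cite{Unr}. The usual arguments need each query to touch few instances, whereas one matrix-vector product touches all of them. We use Gaussian smoothing instead. Our matrices are correlated Gaussian designs, whose good recovery properties go back to Raskutti, Wainwright and Yu \cite{RWY}. Lemma \ref{lem:null} adapts the conditioning argument of \cite{BHSW}. The proof of Theorem \ref{thm:adjoint} combines a chain in the tradition of \cite{NY} with the second moment method of sparse detection \cite{IS}.

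\section{Proofs}\label{sec:proof}

\subsection{Decoding with RIP-NSP and with NSP}

The same procedure serves for both properties. Suppose $\|A\|_{1\to2}\le1$, and suppose we know a compact convex set $\Kc\subset\{\|z\|_1\le4\sqrt s\}$ that contains $x$. Fix $T\ge1$, and put $\nu_0=4\sigma\sqrt s$ and $\nu=(1+\sqrt T)\nu_0$. For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Let $z_t$ minimize a convex function $\Psi_t$, specified later, over
\[
\Kc_t=\Big\{z\in\Kc:\ \sum_{j<t}\big(\ip{h_j}{z}-\ip{w_j}{y}\big)^2\le\nu^2\Big\}.
\]
\item Request $b_t\approx Az_t$. Write the component of $y-b_t$ orthogonal to $w_1,\dots,w_{t-1}$ as $\rho_tw_t$, with $\rho_t\ge0$ and $\|w_t\|_2=1$. If it vanishes, take $\rho_t=0$ and $w_t=0$.
\item Request $h_t\approx A^Tw_t$.
\end{enumerate}
Finally compute $z_{T+1}$ as in the first step. For a nonempty $S\subset\{1,\dots,T\}$, let $\bar z_S$ be the average of the $z_t$ with $t\in S$.

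\begin{lemma}\label{lem:cut}
We have $x\in\Kc_{T+1}\subset\dots\subset\Kc_1$, and
\begin{gather}
\|A(\bar z_S-x)\|_2\le|S|^{-1/2}\max_{t\in S}\rho_t+4\nu,\label{equ:avg}\\
\rho_t\le\min\big\{\|A(x-z_t)\|_2,\ \ip{h_t}{z_{t+1}-z_t}\big\}+2\nu.\label{equ:rho}
\end{gather}
\end{lemma}

\begin{proof}
For $z\in\Kc$, each of $|\ip{h_j}{z}-\ip{w_j}{Az}|$, $\|b_t-Az_t\|_2$ and $\|y-Ax\|_2$ is at most $\nu_0\le\nu/2$. Since the $w_j$ are orthogonal, this gives $x\in\Kc_t$. It also shows that the projection of $y-Az_t$ onto the span of $w_1,\dots,w_{t-1}$ has norm at most $2\nu$. Hence $\|y-Az_t-\rho_tw_t\|_2\le3\nu$, and averaging gives \eqref{equ:avg}.

For \eqref{equ:rho}, write $\rho_t=\ip{w_t}{y-b_t}$. The first bound is immediate. For the second, $\ip{w_t}{y}$ is within $\nu$ of $\ip{h_t}{z_{t+1}}$, and $\ip{w_t}{b_t}$ is within $2\nu_0$ of $\ip{h_t}{z_t}$.
\end{proof}

\begin{proposition}\label{pro:halve}
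Suppose $\|A\|_{1\to2}\le1$ and \eqref{equ:robust} holds with $\lambda\le\sqrt M$. Assume the hypotheses of Theorem \ref{thm:upper}. Given $x^\circ$ and $R\in[\epsilon,\sqrt s]$ with $\|x-x^\circ\|_1\le R$, one can find $z$ with $\|x-z\|_1\le R/2$ using $C(\lambda\log N)^{2/3}$ products.
\end{proposition}

\begin{proof}
Applying \eqref{equ:robust} to a coordinate vector shows that $\lambda\ge1$. Put $L=\log(N+1)$, $\eta=(1-\gamma)/40$ and $T=\lceil C(\lambda L)^{2/3}\rceil$. Then $T=O(M)$, so we may assume $\sigma\sqrt T\le0.4$. Bessel's inequality gives
\[
\sum_{j\le T} h_j(i)^2\le(1+\sigma\sqrt T)^2\le2\qquad\text{for every coordinate }i.
\]
Take $\Kc=\{x^\circ+R\zeta:\|\zeta\|_1\le1\}$ and
\[
\Psi_t(x^\circ+R\zeta)=\frac{\|x^\circ+R\zeta\|_1}{\eta R}+\frac1L\sum_i\phi(\zeta_i)+\sum_i\Big(|\zeta_i|+\frac1N\Big)\sum_{j<t}h_j(i)^2,
\]
where $\phi(0)=\phi'(0)=0$ and $\phi''(u)=(|u|+1/N)^{-1}$. For $|u|\le1$ we have $0\le\phi(u)\le L|u|$. The last two terms of $\Psi_t$ therefore have sum in $[0,5]$. Consequently
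\begin{equation}\label{equ:range}
\|z_t\|_1\le\|x\|_1+5\eta R,\qquad \Psi_{T+1}(z_{T+1})-\Psi_1(z_1)\le7/\eta .
\end{equation}

Fix $t$, and let $\zeta,\zeta'$ correspond to $z_t,z_{t+1}$. Set $\Delta=\zeta'-\zeta$ and $m_i=\max(|\zeta_i|,|\zeta_i'|)+1/N$, and define
\[
F_t=\sum_i\frac{\Delta_i^2}{m_i},\qquad G_t=\sum_i\Big(|\zeta_i'|+\frac1N\Big)h_t(i)^2 .
\]
On $[0,1]$, the function $u\mapsto\Psi_t(z_t+uR\Delta)$ is minimized at $0$, and it stays convex after subtracting $u^2F_t/(2L)$. Hence
\[
\Psi_{t+1}(z_{t+1})-\Psi_t(z_t)\ge F_t/(2L)+G_t .
\]
By \eqref{equ:range}, $\sum_t(F_t+G_t)\le14L/\eta$. So the set $S$ of steps with $F_t+G_t\le28L/(\eta T)$ has at least $T/2$ elements. The decoder can compute $S$.

If $m_i>2(|\zeta_i'|+1/N)$, then $|\Delta_i|\ge m_i/2$. In all cases, therefore, $m_i\le2(|\zeta_i'|+1/N)+4\Delta_i^2/m_i$. By Cauchy--Schwarz,
\[
\ip{h_t}{\Delta}^2\le F_t\sum_im_ih_t(i)^2\le F_t(2G_t+8F_t)\le9(F_t+G_t)^2 .
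\]
Lemma \ref{lem:cut} now yields
\[
\|A(\bar z_S-x)\|_2\le\frac{120LR}{\eta T^{3/2}}+6\nu .
\]
Apply Theorem \ref{thm:fr} to $\bar z_S$. Its first term is at most $R/4$ by \eqref{equ:range}. Its second term is at most $R/4$ by the choice of $T$, since $\lambda\nu=O(\sigma M^{3/2})$ and $\sigma M^{3/2}\le cR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Let $A=A_V$ be an RIP matrix with kernel $V$, divided by $\sqrt2$. Splitting a vector $h$ into blocks of $2s$ entries in decreasing order of magnitude gives $\|Ah\|_2\le\|h\|_2+\|h\|_1/\sqrt{2s}$.

Suppose $x^\circ\in\Sigma_s$ and $\|x-x^\circ\|_2\le R$, where $\epsilon\le R\le1$. Run the procedure with $\Psi_t=\|\cdot\|_1$ and
\[
\Kc=x^\circ+\{h:\ \|h\|_2\le R,\ \|h\|_1\le\sqrt{2s}\,R\}.
\]
Then $\rho_t\le4R+2\nu$. The average $\bar z$ of $z_1,\dots,z_T$ satisfies $\|\bar z\|_1\le\|x\|_1$ and $\|A(\bar z-x)\|_2\le4R/\sqrt T+6\nu$. For a large constant $T$, Theorem \ref{thm:cz} gives $\|\bar z-x\|_2\le R/4$. The best $s$-term approximation of $\bar z$ is then within $R/2$ of $x$. Iterate, starting from $x^\circ=0$ and $R=1$.

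(c) By John's theorem, we can choose $A=A_V$ so that the image of the $\ell_1$ ball lies in the Euclidean unit ball and contains the ball of radius $M^{-1/2}$ in the range of $A$. For each $v$ there is then $v'$ with $v-v'\in V$ and $\|v'\|_1\le\sqrt M\|Av\|_2$. Applying NSP to $v-v'$ gives \eqref{equ:robust} with $\lambda=\sqrt M$. The second bound in (c) follows by iterating Proposition \ref{pro:halve} from $x^\circ=0$ and $R=\sqrt s$.

For the first bound, let $G$ be a $k\times M$ matrix of independent signs $\pm k^{-1/2}$, with $k=\lceil Cs\log N\rceil$. The set $A\Sigma_{2s}$ is a union of at most $N^{2s}$ subspaces of dimension at most $2s$. By the usual net argument \cite[Chapter 9]{FR}, with probability at least $2/3$ we have $\|GAv\|_2\ge\|Av\|_2/2$ on $\Sigma_{2s}$. With $k$ adjoint products we obtain $H$ such that $\|H-GA\|_{1\to2}\le\sigma\sqrt M$. Let $\hat x$ minimize $\|Hz-Gy\|_2$ over $z\in\Sigma_s$ with $\|z\|_2\le1$. Since $\|Hx-Gy\|_2\le2\sigma\sqrt{Ms}$, the difference $v=\hat x-x$ has $\|GAv\|_2\le6\sigma\sqrt{Ms}$. Applying \eqref{equ:robust} to the $s$ largest entries of $v$ gives
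\[
(1-\gamma)\|v\|_1/2\le\sqrt M\|Av\|_2\le12\sigma M^{3/2},
\]
so $\|v\|_2\le\epsilon$.

(b) If $\tau^2s\le M$, iterate Proposition \ref{pro:halve} with $\lambda=\tau\sqrt s$. Otherwise use (c).
\end{proof}

\subsection{Preprocessing can be removed}

We place many independent problems side by side and give each one a continuous switch. When a switch is off, the matrix contains no trace of the corresponding problem. The first lemma shows that, if the switches are slightly perturbed, a short string is nearly insensitive to a typical one.

\begin{lemma}\label{lem:switch}
Let $a$ be a measurable function on $\R^n$ with at most $e^b$ values, and let $\theta>0$. Let $\xi,\xi',Z$ be independent standard Gaussian vectors, and let $\xi^{(j)}$ be $\xi$ with its $j$th entry replaced by $\xi_j'$. For $\zeta\in\R^n$, let $P_\zeta$ be the law of $a(\zeta+\theta Z)$. Then
\[
\frac1n\sum_{j=1}^n\E\, d_{TV}(P_\xi,P_{\xi^{(j)}})\le\frac1\theta\sqrt{\frac bn}.
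\]
\end{lemma}

\begin{proof}
Put $p_\alpha(\zeta)=P_\zeta(\{\alpha\})$. Each $p_\alpha$ is either identically zero, in which case we discard it, or smooth and positive with
\[
\nabla p_\alpha(\zeta)=\theta^{-1}p_\alpha(\zeta)\,\E[Z\mid a(\zeta+\theta Z)=\alpha].
\]
Let $\Ec$ be an event of probability $p$ and let $u$ be a unit vector. Jensen's inequality gives $\exp(t\,\E[\ip uZ\mid\Ec])\le e^{t^2/2}/p$ for all $t$. Thus $\|\E[Z\mid\Ec]\|_2^2\le2\log(1/p)$, and
\[
\sum_\alpha\|\nabla\sqrt{p_\alpha}\|_2^2\le\frac1{2\theta^2}\sum_\alpha p_\alpha\log\frac1{p_\alpha}\le\frac b{2\theta^2}.
\]
The Gaussian Poincar\'e inequality, applied in each coordinate, gives
\[
\sum_j\E\sum_\alpha\Big(\sqrt{p_\alpha(\xi)}-\sqrt{p_\alpha(\xi^{(j)})}\Big)^2\le\frac b{\theta^2}.
\]
The inner sum is at least $d_{TV}(P_\xi,P_{\xi^{(j)}})^2$. The result follows by Cauchy--Schwarz.
\end{proof}

A scheme that tolerates larger errors also tolerates smaller ones, so from now on $\sigma=M^{-K}$.

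\begin{proposition}\label{pro:remove}
Let $f\in\R^{m'}$ be fixed. Let $(D,x)$ be a random pair, with $D\in\R^{m'\times m}$ and $x\in\R^m$ an $s$-sparse vector, such that almost surely
\[
\|Dv\|_2\ge\|v\|_2\ \text{ for all }v,\qquad\|D\|_{1\to2}\le\Lambda,
\]
\[
\|x\|_2\le1,\qquad\|Dx-f\|_2\le\sigma M^{-2}\|x\|_1 .
\]
Let $\Gamma\in\R^{M\times m'}$ be independent of $(D,x)$, with independent $N(0,1/M)$ entries. Assume
\[
K\ge2,\quad B\le M^K,\quad N\ge mM^{3K+10},\quad M\ge C\Lambda^2s\log N,\quad\tau\ge6\Lambda .
\]
Suppose $\Sc(\gamma,\tau)$ has a scheme of accuracy $1/2$. Then there is an algorithm which receives only $\Gamma f$, makes exact products with $\Gamma D$ and its transpose, and finds $\hat x$ with $\|\hat x-x\|_2\le1/2$ with probability at least $1/2$. It obeys the same bounds on forward, adjoint and total products as the scheme.
\end{proposition}

\begin{proof}
The hypotheses imply that $1\le\Lambda\le\sqrt M$ and that $M$ is larger than any constant we need.

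\medskip\noindent\textbf{Step 1: Construction of the matrices}

Let $n=\lfloor(N-M)/m\rfloor$, and take independent copies $(D_i,x_i,\Gamma_i)$, $1\le i\le n$. Take further independent matrices $\Gamma_i'\in\R^{M\times m}$ and $\Gamma_0\in\R^{M\times(N-nm)}$ with $N(0,1/M)$ entries. Write $\omega$ for all these variables. For $\zeta\in\R^n$ put $\varphi_i=\frac\pi2\min\{1,\max\{0,\zeta_i\}\}$ and
\[
\Phi(\zeta)=[\,\Gamma_0,\Phi_1,\dots,\Phi_n\,],\qquad\Phi_i=\sin\varphi_i\,\Gamma_iD_i+\cos\varphi_i\,\Gamma_i' .
\]

Suppose that $\Phi(\zeta)$ has rank $M$ and that $V=\ker\Phi(\zeta)$ lies in $\Sc(\gamma,\tau)$. Then $A_V=U\Phi(\zeta)$ for a unique $U\in\R^{M\times M}$. If also $\|U\|_{op}\le M^{3/2}/\kappa_0$, round the entries of $U$ to multiples of $\sigma M^{-2}$ to get $\tilde U$, and set $a(\zeta)=(a_V,\tilde U)$. In all other cases give $a(\zeta)$ a fixed default value. The logarithm of the number of values of $a$ is at most
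\[
B+CKM^2\log M\le M^{K+3}.
\]

Put $\theta=\sigma M^{-3}$. Apply Lemma \ref{lem:switch} for each $\omega$, and average over $\omega$. We obtain a deterministic index $j$ with $\E\,d_{TV}(P_\xi,P_{\xi^{(j)}})\le\sqrt{2/M}$. From now on we condition on the event $\{\xi_j\ge1,\ \xi_j'\le-1\}$. It has probability at least $1/40$, so after conditioning
\begin{equation}\label{equ:tv}
\E\,d_{TV}(P_\xi,P_{\xi^{(j)}})\le0.01 .
\end{equation}
The $j$th block of $\Phi(\xi)$ is now $\Gamma_jD_j$. We regard $x_j$ as a vector of $\R^N$ supported on this block.

Given a value $(\alpha,\tilde U)$ of $a$, consider the following \emph{run}. The decoder receives the advice $\alpha$ and the data $y=\tilde U\Gamma_jf$. Its requests are answered by exact products with $\tilde U\Phi(\xi)$, and it is stopped if it would exceed its budget. The run succeeds if the output is within $1/2$ of $x_j$.

\medskip\noindent\textbf{Step 2: The run with $a(\xi+\theta Z)$ is likely to succeed}

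Let $\zeta=\xi+\theta Z$. With probability at least $0.95$, all of the following hold.
\begin{enumerate}
\item[(i)] $\|v\|_2\le\frac{\gamma}{2\sqrt s}\|v\|_1+\|\Phi(\zeta)v\|_2$ for all $v$.
\item[(ii)] All columns of $\Gamma_0$, $\Gamma_iD_i$ and $\Gamma_i'$ have norm at most $2\Lambda$. Moreover $\|\Gamma_j(D_jx_j-f)\|_2\le2\sigma M^{-2}\|x_j\|_1$ and $\|Z\|_\infty\le\sqrt M$.
\item[(iii)] The first $M$ columns of $\Gamma_0$ form a matrix with $s_{\min}\ge\kappa_0/M$.
\end{enumerate}
Indeed, given $\zeta$ and the $D_i$, the matrix $\Phi(\zeta)$ is a Gaussian matrix times a block diagonal matrix that does not decrease norms and has columns of norm at most $\Lambda$. So (i) follows from \eqref{equ:dev} and Markov's inequality. By Gaussian tail bounds, (ii) fails with probability $O(Ne^{-M/2})$. Finally, (iii) follows from \eqref{equ:smin}.

By (i) and (ii), $\Phi(\zeta)/(3\Lambda)$ has columns of norm at most $1$ and RNSP with constants $\gamma$ and $6\Lambda$. Its kernel $V$ therefore lies in $\Sc(\gamma,\tau)$. Restricting $A_V=U\Phi(\zeta)$ to the first $M$ columns and using (iii) gives $\|U\|_{op}\le M^{3/2}/\kappa_0$. Hence $a(\zeta)=(a_V,\tilde U)$.

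By (ii), $\|\Phi(\xi)-\Phi(\zeta)\|_{1\to2}\le7\theta M$. Also $\|\tilde U-U\|_{op}\le\sigma/M$. Thus
\[
\|\tilde U\Phi(\xi)-A_V\|_{1\to2}\le\frac{3\Lambda\sigma}M+\frac{7\theta M^{5/2}}{\kappa_0}\le\frac\sigma2 .
\]
Using (ii) once more, $\|y-A_Vx_j\|_2\le(\sigma/2+C\sigma M^{-1/2})\|x_j\|_1\le\sigma\|x_j\|_1$. So the data and all answers are admissible for $V$ and $x_j$. The run succeeds with probability at least $0.95\cdot\frac23>0.6$.

\medskip\noindent\textbf{Step 3: Turning the switch off}

The run depends on $Z$ only through the value of $a$. By \eqref{equ:tv}, the run with $a(\xi^{(j)}+\theta Z)$ succeeds with probability at least $0.59$. Except with probability $0.01$, we have $\xi_j'+\theta Z_j\le0$. In that case $\Phi(\xi^{(j)}+\theta Z)$, and hence this value of $a$, can be computed without $(D_j,x_j,\Gamma_j)$.

The required algorithm lets its input play the role of the $j$th copy, and samples all the other variables itself. Each product with $\tilde U\Phi(\xi)$ or its transpose costs one product of the same type with $\Gamma D$. It returns the $j$th block of the decoder's output.
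\end{proof}

\subsection{NSP requires many products}

It remains to find problems that are hard without preprocessing. The first is to locate the kernel of a Gaussian matrix.

\begin{lemma}\label{lem:null}
Let $X$ be a standard Gaussian $(d-1)\times d$ matrix, and let $v$ be a unit vector in its kernel. Suppose an algorithm makes $q\le d-2$ exact products with $X$ or $X^T$ and outputs a unit vector $\hat v$. Then
\[
\E\ip{\hat v}{v}^2\le\frac{q+1}{d-q}.
\]
\end{lemma}

\begin{proof}
Let $F(d,q)$ be the supremum of the left side over all algorithms. The kernel is a uniformly distributed line, so $F(d,0)=1/d$. It suffices to show that $F(d,q)\le1/d+F(d-1,q-1)$. We may assume that the algorithm is deterministic and, by rotation invariance, that its first query vector is $e_1$.

Suppose it requests $Xe_1$. After a rotation of $\R^{d-1}$ determined by the answer,
\[
X=\begin{bmatrix}\chi&g^T\\0&X'\end{bmatrix},
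\]
where $X'$ is standard Gaussian and independent of $g$ and of the answer. Reveal $g$ for free. Each later product can then be simulated by one product with $X'$ or its transpose. We have $v=(v_1,tv')$, where $|t|\le1$ and $v'$ is a unit null vector of $X'$. Write $\hat v=(\hat v_1,\hat t\hat v')$ with $\|\hat v'\|_2=1$. By Cauchy--Schwarz,
\[
\ip{\hat v}v^2\le v_1^2+\ip{\hat v'}{v'}^2 .
\]
Since $\E v_1^2=1/d$, the claim follows in this case.

Suppose instead that it requests $X^Te_1$. A rotation of $\R^d$ determined by the answer brings $X$ to the form
\[
\begin{bmatrix}\chi&0\\g&X'\end{bmatrix}.
\]
The same argument applies, now with $v_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $d=\lfloor c_1\min\{s,(\tau^2s)^{1/3},(M/\log N)^{1/3}\}\rfloor$ for a small constant $c_1$. We may assume that $d$ is large, since otherwise the bound is trivial for small $c$.

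Let $Y$ be a standard Gaussian $d\times d$ matrix. Let $X$ consist of its first $d-1$ rows, and let $v$ be a unit null vector of $X$. Then $Y^{-1}e_d=v/g$, where $g\sim N(0,1)$ is the inner product of $v$ with the last row. Let $\mathcal G$ be the event that
\[
1\le|g|\le3/2,\qquad s_{\min}(Y)\ge\kappa_0/\sqrt d,\qquad\|Y\|_{1\to2}\le2\sqrt d .
\]
The first condition has probability greater than $0.18$, so $\Pb(\mathcal G)\ge1/6$.

Put $r=\lfloor s/d\rfloor$ and $m=dr\le s$. Let $E:\R^d\to\R^m$ be the isometry that repeats each entry $r$ times and divides by $\sqrt r$. With $Y$ conditioned on $\mathcal G$, define
\[
Dz=\Big((I-EE^T)z,\ \frac{\sqrt d}{\kappa_0}YE^Tz\Big),\qquad x=EY^{-1}e_d,\qquad f=\Big(0,\frac{\sqrt d}{\kappa_0}e_d\Big).
\]
Then $\|Dz\|_2\ge\|z\|_2$, $Dx=f$ and $2/3\le\|x\|_2\le1$. The columns of $D$ have norm at most $\Lambda=1+2d/(\kappa_0\sqrt r)$, and $\Lambda^2=O(1+d^3/s)$. By \eqref{equ:hyp} and the choice of $d$, Proposition \ref{pro:remove} applies.

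A scheme with $q$ products therefore gives an algorithm that finds $x$ within $1/2$ with probability at least $1/2$, conditionally on $\mathcal G$. When it succeeds, the normalization $\hat v$ of $E^T\hat x$ makes an angle with the line through $v$ whose sine is at most $3/4$. So $\ip{\hat v}v^2\ge7/16$.

Now let $X$ be unconditioned. By sampling $\Gamma$ and the last row of $Y$ ourselves, we can run this algorithm with $q$ products with $X$ or $X^T$. This gives
\[
\E\ip{\hat v}v^2\ge\frac16\cdot\frac12\cdot\frac7{16}>\frac1{29}.
\]
By Lemma \ref{lem:null}, $q+1\ge d/30$. The statement about $\Nc(\gamma)$ follows by taking $\tau$ large.
\end{proof}

\subsection{Free columns do not close the gap}

We now hide the support in a chain of levels, so that each adjoint product exposes at most one new level. We first treat a single level.

Let $H$ be a standard Gaussian $M\times rp$ matrix whose columns are split into $r$ pools of size $p$. Let $S$ consist of one independent uniform index from each pool, and put $u_S=r^{-1/2}\mathbf 1_S$.

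Consider a deterministic algorithm that makes exact products with $H$. We may orthonormalize its forward queries, and likewise its adjoint queries. Let $R$ and $\Pi$ be the orthogonal projections onto the spans of the forward and adjoint queries answered so far. The algorithm has then observed the orthogonal projection
\[
\mathcal P(H)=\Pi H+(I-\Pi)HR .
\]
By induction on the number of queries, the unobserved part $(I-\Pi)H(I-R)$ is, given the transcript, standard Gaussian on its subspace.

\begin{lemma}\label{lem:level}
Fix $w\in\R^M$ with $\|w\|_2\le M$. Let $M\ge16$, $r\le M$, $Q\ge1$ and $\kappa\ge0$. Put $\eta=M^{-5}Q^{-1/2}$, and suppose $p\ge e^\kappa Q^2M^{20}$. Run an algorithm with at most $Q$ forward products on $H$ (law $\Pb_0$), or on $H+wu_S^T$ (law $\Pb_1$). For every event $\Ec$ determined by the transcript, the final projections satisfy
\[
\Pb_1\big(\Ec,\ \|Ru_S\|_2\le\eta\big)\ge\Pb_0\big(\Ec,\ \|\Pi w\|_2^2\le\kappa r\big)-M^{-3}.
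\]
\end{lemma}

\begin{proof}
For fixed $S$, the likelihood ratio of the transcript with respect to $\Pb_0$ is
\[
\exp\Big(\ip{\mathcal P(wu_S^T)}{H}-\tfrac12\|\mathcal P(wu_S^T)\|_F^2\Big).
\]
Stop this martingale just before answering a query that would violate $\|\Pi w\|_2^2\le\kappa r$ or $\|Ru_S\|_2\le\eta$. Call its final value $\ell_S$, so that $\E_0\ell_S=1$.

The product $\ell_S\ell_{S'}$ is the final value of an exponential martingale of mean one, multiplied by the exponential of
\begin{align*}
\ip{\mathcal P(wu_S^T)}{\mathcal P(wu_{S'}^T)}
&=\|\Pi w\|_2^2\ip{u_S}{u_{S'}}+\|(I-\Pi)w\|_2^2\ip{Ru_S}{Ru_{S'}}\\
&\le\kappa|S\cap S'|+M^{-8}.
\end{align*}
Here the projections are taken at the earlier of the two stopping times. For independent $S$ and $S'$, the overlap $|S\cap S'|$ is binomial with parameters $r$ and $1/p$. So the average $\bar\ell$ of $\ell_S$ over $S$ satisfies
\[
\E_0\bar\ell^{\,2}\le(1+e^\kappa/p)^re^{M^{-8}}\le1+4M^{-8},\qquad\text{and hence}\qquad\E_0|\bar\ell-1|\le2M^{-4}.
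\]
In the same way, the average $\bar\ell_i$ over those $S$ that contain a given index $i$ satisfies $\E_0\bar\ell_i^{\,2}\le2e^\kappa$.

Call $i$ exposed if $\|Re_i\|_2>\eta/\sqrt r$ at the end of the run. Since $R$ has rank at most $Q$, at most $Qr/\eta^2$ indices are exposed. If $\|Ru_S\|_2>\eta$, then $S$ contains an exposed index. Applying Cauchy--Schwarz in each pool,
\[
\E_0\E_S\big[\ell_S\mathbf 1\{\|Ru_S\|_2>\eta\}\big]\le r\sqrt{\frac{2e^\kappa Qr}{\eta^2p}}\le\sqrt2\,M^{-7/2}.
\]
When both constraints hold at the end of the run, no stopping has occurred, and $\ell_S$ is the true likelihood ratio. The left side of the claimed inequality is therefore at least
\[
\E_0\big[\bar\ell\,\mathbf 1_\Ec\mathbf 1\{\|\Pi w\|_2^2\le\kappa r\}\big]-\sqrt2\,M^{-7/2},
\]
and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adjoint}]
Let $d=\lfloor c_1(s/\log N)^{1/4}\rfloor$ for a small constant $c_1$. Again we may assume that $d$ is large. Put
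\[
r=d^3,\qquad\beta=1-1/d,\qquad J=\lceil3Kd\log M\rceil,\qquad Q=M^K+1 .
\]
Then $rJ\le s\le M$. Let $\kappa=C_1\log M$ for a large absolute constant $C_1$, let $p=\lceil e^\kappa Q^2M^{20}\rceil$, and let $\eta$ be as in Lemma \ref{lem:level}.

\medskip\noindent\textbf{Step 1: Construction of the chain}

Split $m=Jrp$ coordinates into $J$ levels, each made of $r$ pools of size $p$. On level $t$ choose a set $S_t$ as above, independently for each $t$. Put $u_t=u_{S_t}\in\R^m$ and $u_0=0$. For $z\in\R^m$ write $a_t=\ip z{u_t}$, with $a_0=a_{J+1}=0$, and define
\[
D_0z=\Big(z-\beta^{-1}\sum_{t=1}^Ja_tu_{t-1},\ \ \big(d(a_{t+1}-\beta a_t)\big)_{t=0}^J\Big).
\]
The second component has norm at least $d(1-\beta)\|a\|_2=\|a\|_2$. Since $\beta\ge1/2$, it follows that $\|z\|_2\le3\|D_0z\|_2$. The columns of $D_0$ have norm at most $1+(2d+2)/\sqrt r\le2$. We take $D=3D_0$ and $\Lambda=6$.

Let $x_0=\sum_{t=1}^J\beta^{t-1}u_t$ and $x=x_0/\|x_0\|_2$. This vector is $s$-sparse. The sums telescope, and
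\[
D_0x_0=\big(\beta^{J-1}u_J,\ (d,0,\dots,0,-d\beta^J)\big).
\]
The vector $f=3\|x_0\|_2^{-1}(0,(d,0,\dots,0))$ is deterministic, and
\[
\|Dx-f\|_2\le12dM^{-3K}\le\sigma M^{-2}\|x\|_1 .
\]
Since $m\le Mp=M^{O(K)}$, Proposition \ref{pro:remove} applies.

Write $\sqrt M\,\Gamma=[G,g_0,\dots,g_J]$, and set
\[
w_t=d(g_{t-1}-\beta g_t)-\beta^{-1}Gu_{t-1},\qquad W_t=G+\sum_{k=1}^tw_ku_k^T .
\]
Up to known scalars, $\Gamma D$ is $W_J$ and $\Gamma f$ is $g_0$. It suffices to rule out a deterministic algorithm that receives $g_0$, makes $q\le d/10$ adjoint and at most $M^K$ forward products with $W_J$, and finds $x$ within $1/2$ with probability at least $1/2$. We may assume that it makes exactly $q$ adjoint products. We append its output as a last forward query, and then one unanswered adjoint query. Let $v_1,\dots,v_{q+1}$ be the orthonormalized adjoint queries, and let $\Pi_j$ project onto the span of the first $j$.

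\medskip\noindent\textbf{Step 2: Adding one level}

Let $\Pb^t$ denote probability when the algorithm is run on $W_t$. Let $\mathcal T_j$ be the transcript up to the moment at which $v_{j+1}$ has been chosen but not answered. Restrict the forward queries in $\mathcal T_j$ to level $t$, and let $R_{t,j}$ project onto the span of these restrictions. Define
\[
\mathcal H_{t,j}=\{\|R_{t,j}u_t\|_2\le\eta\},\qquad\pi(t,j)=\Pb^{t-1}\big(\|\Pi_jw_t\|_2^2>\kappa r\big).
\]
Let $H$ be the part of $G$ on level $t$, and condition on all variables other than $H$ and $S_t$. This fixes $w_t$ and all columns of $W_t$ outside level $t$, which agree with those of $W_{t-1}$. Also, $w_t$ is Gaussian with covariance at most $3d^2I$, and $d\le M^{1/4}$. So $\|w_t\|_2\le M$ except with probability $M^{-3}$. Lemma \ref{lem:level} gives
\begin{equation}\label{equ:hybrid}
\Pb^t(\Ec\cap\mathcal H_{t,j})\ge\Pb^{t-1}(\Ec)-\pi(t,j)-2M^{-3}
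\end{equation}
for every event $\Ec$ determined by $\mathcal T_j$ and the conditioning variables.

\medskip\noindent\textbf{Step 3: One adjoint product advances one level}

We claim that, for $1\le t<J$ and $0\le j<q$,
\begin{equation}\label{equ:rec}
\pi(t+1,j+1)\le\pi(t,j)+5M^{-3}.
\end{equation}
We bound the two parts of $w_{t+1}$ in turn. Let
\[
\Ec=\big\{\|\Pi_{j+1}(g_t-\beta g_{t+1})\|_2^2\le C_2\,d\log M\big\}.
\]
Under $\Pb^{t-1}$, the vectors $g_t$ and $g_{t+1}$ are independent of the transcript. Since $j+1\le d$, we have $\Pb^{t-1}(\Ec)\ge1-M^{-3}$ for a suitable absolute $C_2$. By \eqref{equ:hybrid},
\[
\Pb^t(\Ec\cap\mathcal H_{t,j})\ge1-\pi(t,j)-3M^{-3}.
\]

Next we bound $\Pi_{j+1}Gu_t$ under $\Pb^t$. Condition on everything except $H$, including $S_t$. The products are then equivalent to products with $H$. For $k\le j+1$ and $R=R_{t,k-1}$, write
\[
v_k^TGu_t=v_k^TH(I-R)u_t+v_k^THRu_t .
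\]
Given the past, the first term is centered Gaussian with variance at most $1$. Except with probability $M^{-3}$, it is $O(\sqrt{\log M})$ for all $k\le j+1$.

For the second term, let $\Xi=\sum_z\|(I-\Pi^z)Hz\|_2^2$. The sum is over the orthonormalized forward queries on level $t$, and $\Pi^z$ is the adjoint projection at the time $z$ is asked. Each summand has conditional mean at most $M$, so $\E\,\Xi\le MQ$. The vector $v_k$ is orthogonal to all earlier adjoint queries. Hence $\|v_k^THR\|_2^2\le\Xi$, and on $\mathcal H_{t,j}$ the second term has absolute value at most $\eta\sqrt\Xi$. By Markov's inequality this is at most $1$, except with probability $MQ\eta^2\le M^{-3}$.

Outside these two exceptional events, on $\Ec\cap\mathcal H_{t,j}$ we have
\[
\|\Pi_{j+1}w_{t+1}\|_2^2\le2C_2d^3\log M+O(d\log M)\le\kappa r,
\]
provided $C_1$ is large. This proves \eqref{equ:rec}.

\medskip\noindent\textbf{Step 4: Most of the signal is missed}

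Since $\pi(t,0)=0$, inequality \eqref{equ:rec} gives $\pi(t,q)\le5qM^{-3}$ for $t>q$. Apply \eqref{equ:hybrid} for $t=q+1,\dots,J$, with $j=q$ and $\Ec=\bigcap_{q<k<t}\mathcal H_{k,q}$. As $Jq\le M$, we obtain
\[
\Pb^J\Big(\bigcap_{q<t\le J}\mathcal H_{t,q}\Big)\ge1-J(5q+2)M^{-3}>\frac12 .
\]
On this event $|\ip{\hat x}{u_t}|\le\eta\|\hat x\|_2$ for all $t>q$, because $\hat x$ is one of the forward queries. The part of $x$ on the first $q$ levels has squared norm $(1-\beta^{2q})/(1-\beta^{2J})\le1/4$. Therefore
\[
\ip{\hat x}x\le\big(1/2+\eta\sqrt J\,\big)\|\hat x\|_2\le0.6\|\hat x\|_2 .
\]
Since $\|x\|_2=1$, this forces $\|\hat x-x\|_2\ge0.8$. So the algorithm succeeds with probability less than $1/2$, and every scheme needs more than $d/10$ adjoint products.
\end{proof}

\end{document}
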